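# A Short Proof of the Additive Bound for 2-Commodity Integer Network Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 2-commodity integer network synthesis problem. Two symmetric, non-negative, integer $n\times n$ matrices give the flow requirements of two commodities. The task is to find an undirected network with integer edge capacities, of least total capacity, in which any requirement of the first commodity can be routed together with any requirement of the second. The flows may be fractional. Kabadi, Chandrasekaran and Nair stated that a strongly polynomial, combinatorial algorithm finds a feasible network of total capacity at most the optimum plus 3. We give a short proof of this theorem for all instances, with an algorithm that uses $O(n^2)$ operations. The proof also repairs a faulty reduction in the original argument. The only result it quotes is Hu's two-commodity cut condition.

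*Key words:* Network Synthesis, 2-Commodity Flow, Additive Approximation, Strongly Polynomial Algorithm

## 1. Introduction

The network synthesis problem goes back to Gomory and Hu [3] and Mayeda [9]. It asks for an undirected network of least total capacity that meets a list of flow requirements, one at a time. With real capacities, an optimal network is obtained by superposing cycles on nested sets of nodes [3,4].

The version with integer capacities was treated by Chou and Frank [1] and by Sridhar and Chandrasekaran [10]. It has since been extended to connectivity augmentation [2] and, under a lower bound on the requirements, to tree-metric costs [6]. Hassin and Levin [5] studied a model in which two different requirements from one matrix are routed together.

Our subject is the following problem of Kabadi, Chandrasekaran and Nair [8], called 2-INSP.

*Let $R=(r_{ij})$ and $S=(s_{ij})$ be symmetric, non-negative, integer matrices with zero diagonal, indexed by $N=\{1,\dots,n\}$. An undirected network $G=[N,E,c]$ with non-negative integer capacities is feasible if, for all $i\ne j$ and $k\ne l$, it can carry $r_{ij}$ units from $i$ to $j$ simultaneously with $s_{kl}$ units from $k$ to $l$. Find a feasible network of minimum cost $z(G)=\sum_{e\in E}c(e)$.*

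As in [8], the two pairs may coincide and the flows may be fractional. We write OPT for the minimum cost. The main theorem of [8] asserts that a feasible network of cost at most $\mathrm{OPT}+3$ can be found by a strongly polynomial, combinatorial algorithm. The only earlier proof we know is the one in [8]. It rests on an algorithm with eighteen steps (Algorithm 5 there) and a case analysis of the cuts. That paper also solves several special cases exactly; those results are neither used nor reproved here.

Our proof keeps several earlier ideas. The nested cycles come from [3,4]. Joining opposite nodes of odd requirement, and temporarily raising the largest requirement, come from the algorithm of [10] as presented in [8]. Pairing the odd nodes of both commodities together is due to [8], and our Lemma 1 isolates the argument behind Theorem 11 there. Lemma 3 adapts the contraction used for Lemma 6 of [8].

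The new step concerns nodes whose largest requirement in one commodity is 1. Such a node is served by a chord of the *other* commodity's cycle when it lies on that cycle. One extra cycle serves the remaining such nodes and links the pieces. Feasibility then follows from a single inequality for each commodity. We also correct the treatment in [8] of nodes of total requirement 1, as explained at the end of Section 5.

Section 2 contains two lemmas on cycles and cuts. Section 3 gives an exact reduction and a lower bound. Section 4 treats the reduced instances, and Section 5 the general case.

## 2. Cycles, Chords and Single-Commodity Requirements

A *cut* is any set $X\subseteq N$. Its capacity $c(X)$ is the total capacity of the edges with exactly one end in $X$. Let
$$r(X)=\max\{r_{ij}: i\in X,\ j\notin X\},$$
with $r(\varnothing)=r(N)=0$, and define $s(X)$ similarly.

Hu's theorem [7] states that two demands can be routed simultaneously, by fractional flows, in an undirected network if and only if the capacity of every cut is at least the total demand it separates. In 2-INSP the two demands are chosen independently. Hence a network is feasible if and only if
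$$c(X)\ge r(X)+s(X)\qquad\text{for every cut } X. \tag{1}$$

When a cut $X$ is under discussion, we say that a set $Y\subseteq N$ is *split* if it meets both $X$ and $N-X$. We put $\chi(Y)=1$ if $Y$ is split, and $\chi(Y)=0$ otherwise.

We build networks from unit edges, with parallel edges adding their capacities. A *cycle on $Y$* visits the nodes of $Y$ in some cyclic order. It consists of two parallel edges if $|Y|=2$, and has no edges if $|Y|\le 1$. It costs at most $|Y|$. Every cut is crossed by an even number of its edges, and by at least $2\chi(Y)$ of them.

**Lemma 1** *Let $T,T'\subseteq Y$. To any cycle on $Y$ one can add at most $\frac12(|T|+|T'|+1)$ unit edges, called chords, so that every cut is crossed by at least $2\chi(Y)+\chi(T)+\chi(T')$ edges.*

**Proof.** Put a token on each node of $T$ and another on each node of $T'$. If the number of tokens is odd, put one more on any node of $Y$. Number the tokens $1,\dots,2m$ in order around the cycle. For $k=1,\dots,m$, pair token $k$ with token $k+m$ and join their nodes by a chord, discarding loops.

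The claim is clear if $Y$ is not split, or if at least four edges of the cycle cross the cut. Otherwise exactly two do, and the cut divides the cycle into two arcs. One arc holds at most $m$ tokens. These are cyclically consecutive, so no two of them are paired, and each gives its own chord across the cut. This arc holds at least $\chi(T)+\chi(T')$ tokens, because a split set meets both arcs. ∎

For $i\in N$, let $a_i=\max_j r_{ij}$ and $b_i=\max_j s_{ij}$. For integers $t\ge1$, let
$$A_t=\{i:a_i\ge t\},\qquad B_t=\{i:b_i\ge t\}.$$
Also let
$$T^a=\{i\in A_2: a_i\text{ is odd}\},\qquad T^b=\{i\in B_2: b_i\text{ is odd}\}.$$

**Lemma 2** *If the largest entry of $R$ is odd or zero, then every cut $X$ satisfies*
$$r(X)\le 2\sum_{t\ge1}\chi(A_{2t})+\chi(T^a)+\bigl(\chi(A_1)-\chi(A_2)\bigr).$$
*The same holds with $S,s,B_t,T^b$ in place of $R,r,A_t,T^a$.*

**Proof.** We may assume $\varnothing\ne X\ne N$. Consider the two numbers $\max_{i\in X}a_i$ and $\max_{i\notin X}a_i$. The larger is the largest entry of $R$; call the smaller $h$. Then $r(X)\le h$, and $A_t$ is split exactly when $t\le h$.

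So the first term on the right equals $2\lfloor h/2\rfloor$, and the other two are non-negative. This settles the case of even $h$. If $h=1$, the last term is 1. If $h\ge3$ is odd, both maxima are odd and at least 3, so $T^a$ is split. ∎

## 3. An Exact Reduction and a Lower Bound

Suppose $n\ge2$ and some node $u$ has $d=a_u+b_u\le1$. Choose $v\neq u$ with $r_{uv}+s_{uv}=d$. To *merge $u$ into $v$*, replace $r_{vj}$ and $r_{jv}$ by $\max\{r_{uj},r_{vj}\}$ for all $j\ne u,v$, do the same in $S$, and delete $u$. Let $\mathrm{OPT}'$ be the optimum of the merged instance.

**Lemma 3** *(i) A feasible network for the merged instance becomes feasible for the original instance when the node $u$ and an edge $(u,v)$ of capacity $d$ are added. (ii) $\mathrm{OPT}=\mathrm{OPT}'+d$.*

**Proof.** Write $f(X)=r(X)+s(X)$. Each cut $Y$ of the merged instance extends to two cuts of the original: $X_0$, with $u$ on the same side as $v$, and $X_1$, with $u$ on the other side. The requirement of $Y$ in the merged instance is $f(X_0)$. We claim that
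$$f(X_0)\le f(X_1)\le f(X_0)+d. \tag{2}$$
This is clear if $d=0$. Otherwise we may assume $a_u=1$ and $b_u=0$. Moving $u$ affects only requirements at $u$, and $X_1$ separates $u$ from $v$. Hence $s(X_1)=s(X_0)$ and $r(X_1)=\max\{r(X_0),1\}$, which gives (2).

In the network described in (i), the cuts $X_0$ and $X_1$ have capacities at least $f(X_0)$ and $f(X_0)+d$, respectively. So (i) follows from (1) and (2), and $\mathrm{OPT}\le\mathrm{OPT}'+d$.

Conversely, take an optimal network for the original instance. The cut $\{u\}$ has capacity at least $d$. Since $d\le1$ and capacities are integers, some node $w\ne u$ is joined to $u$ by capacity at least $d$. Contract $u$ into $w$, which saves at least $d$. Each cut $Y$ now has the former capacity of $X_0$ or of $X_1$, and by (2) this is at least $f(X_0)$. So the contracted network is feasible for the merged instance, and $\mathrm{OPT}'\le\mathrm{OPT}-d$. ∎

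**Lemma 4** *$\mathrm{OPT}\ge L$, where $L=\frac12\sum_{i\in N}(a_i+b_i)$.*

**Proof.** Add the inequalities (1) for the cuts $\{i\}$, $i\in N$. Every edge is counted twice. ∎

## 4. An Algorithm for a Special Case of 2-INSP

In this section we assume that $a_i+b_i\ge2$ for all $i\in N$. In the notation of [8], let
$$N^{2,1}=\{i\in A_2:b_i=1\},\quad N^{1,2}=\{i\in B_2:a_i=1\},\quad N^{1,1}=\{i:a_i=b_i=1\}.$$
By the assumption, we have the disjoint unions
$$A_1=A_2\cup N^{1,2}\cup N^{1,1},\qquad B_1=B_2\cup N^{2,1}\cup N^{1,1}. \tag{3}$$

The algorithm places a cycle on each even level set. The set $N^{2,1}$ needs one unit of commodity 2, but it lies in $A_2$, so it is served by chords of the cycle on $A_2$. The set $N^{1,2}$ is treated symmetrically. A last cycle serves $N^{1,1}$ and links the pieces. Steps 0 and 4 arrange, at no cost, that Lemma 2 applies.

**Algorithm 1**

**Step 0:** If the largest entry of $R$ is positive and even, choose a pair $\{\alpha,\alpha'\}$ attaining it and raise the requirement of this pair by 1. Do the same for $S$, calling the pair $\{\beta,\beta'\}$. Compute all the sets defined above from the resulting matrices.

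**Step 1:** For every $t\ge1$, place a cycle on $A_{2t}$ and a cycle on $B_{2t}$. If $\alpha,\alpha'$ were chosen, make them consecutive in the cycle on $A_2$. If $\beta,\beta'$ were chosen, make them consecutive in the cycle on $B_2$.

**Step 2:** Add the chords of Lemma 1 to the cycle on $A_2$, with $(T,T')=(T^a,N^{2,1})$, and to the cycle on $B_2$, with $(T,T')=(T^b,N^{1,2})$.

**Step 3:** Start with $Z=N^{1,1}$. If $A_2\ne\varnothing$, add to $Z$ one node of $A_2$, taken from $N^{2,1}$ if possible. If $B_2\ne\varnothing$, add to $Z$ one node of $B_2$, taken from $N^{1,2}$ if possible. Place a cycle on $Z$.

**Step 4:** For each pair chosen in Step 0, delete one unit edge joining that pair from its cycle in Step 1. Output the network.

**Theorem 5** *If $a_i+b_i\ge2$ for all $i\in N$, then Algorithm 1 produces a feasible network of cost at most $L+3$. It can be carried out in $O(n^2)$ operations.*

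**Proof.** Raising the requirement of $\{\alpha,\alpha'\}$ in Step 0 increases $L$ by 1, and increases $r(X)$ by exactly $\chi(\{\alpha,\alpha'\})$ for every cut $X$. Deleting the edge $(\alpha,\alpha')$ in Step 4 lowers the cost and $c(X)$ by exactly the same amounts. The same is true for $\{\beta,\beta'\}$. It therefore suffices to prove feasibility and the cost bound for the modified matrices and the network at the end of Step 3.

*Feasibility.* Fix a cut $X$. The set $Z$ contains $N^{1,1}$ and meets each of $A_2$ and $N^{1,2}$ that is non-empty. So, by (3), if none of $A_2$, $N^{1,2}$ and $Z$ is split, then $A_1$ is not split. That is,
$$\chi(A_1)-\chi(A_2)\le\chi(N^{1,2})+\chi(Z).$$
By Lemma 2 and symmetry,
$$r(X)\le 2\sum_{t\ge1}\chi(A_{2t})+\chi(T^a)+\chi(N^{1,2})+\chi(Z),$$
$$s(X)\le 2\sum_{t\ge1}\chi(B_{2t})+\chi(T^b)+\chi(N^{2,1})+\chi(Z).$$
By Lemma 1, Steps 1 and 2 give the cut a capacity of at least
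$$2\sum_{t\ge1}\chi(A_{2t})+\chi(T^a)+\chi(N^{2,1})+2\sum_{t\ge1}\chi(B_{2t})+\chi(T^b)+\chi(N^{1,2}).$$
Step 3 adds at least $2\chi(Z)$. The total is the sum of the two upper bounds above, so (1) holds.

*Cost.* We have $\sum_{t\ge1}|A_{2t}|=\sum_i\lfloor a_i/2\rfloor$. By (3), the nodes with odd $a_i$ are partitioned by $T^a$, $N^{1,2}$ and $N^{1,1}$. The corresponding statements hold for the $b_i$. Hence
$$L=\sum_{t\ge1}\bigl(|A_{2t}|+|B_{2t}|\bigr)+\tfrac12\bigl(|T^a|+|N^{2,1}|+|T^b|+|N^{1,2}|\bigr)+|N^{1,1}|.$$
Step 1 costs at most the first term. Step 2 costs at most the second term plus 1. Step 3 costs at most $|Z|\le|N^{1,1}|+2$. The total is at most $L+3$.

*Complexity.* There are at most $n$ distinct non-empty sets among the $A_{2t}$. Their multiplicities are the differences between consecutive distinct values among $0,\lfloor a_1/2\rfloor,\dots,\lfloor a_n/2\rfloor$. For each such set we add one cycle, with the multiplicity as its edge capacity, and we treat the $B_{2t}$ likewise. Steps 2 and 3 add $O(n)$ edges. Thus $O(n^2)$ additions, subtractions, comparisons and integer halvings suffice, on numbers of polynomial size. ∎

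## 5. The General Case

For an arbitrary instance, we apply the reduction of Section 3 for as long as possible and then call Algorithm 1.

**Algorithm 2**

**Step 0:** Compute $a_i$ and $b_i$ for all $i\in N$.

**Step 1:** While at least two nodes remain and some node $u$ has $a_u+b_u\le1$, choose $v$ as in Section 3. Record the edge $(u,v)$ if $a_u+b_u=1$. Merge $u$ into $v$, and recompute $a_v$ and $b_v$.

**Step 2:** If only one node remains, take the network with no edges. Otherwise apply Algorithm 1 to the remaining instance.

**Step 3:** Restore the deleted nodes, add the recorded edges with capacity 1, and output the network.

**Theorem 6** *For every instance of 2-INSP, Algorithm 2 produces a feasible network of cost at most $\mathrm{OPT}+3$. The algorithm is combinatorial and strongly polynomial, and uses $O(n^2)$ operations.*

**Proof.** A merge leaves $a_j$ and $b_j$ unchanged for $j\ne u,v$. So the values used in Step 1 are always those of the current instance, and each of the at most $n-1$ merges takes $O(n)$ operations. With Theorem 5, this gives the complexity bound.

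Let $p$ be the number of recorded edges, and let $\mathrm{OPT}^*$ be the optimum of the remaining instance. By Theorem 5 and Lemma 4, or trivially if one node remains, Step 2 gives a network that is feasible for this instance and costs at most $\mathrm{OPT}^*+3$. Applying Lemma 3 to the merges in reverse order shows that the output is feasible and that $\mathrm{OPT}=\mathrm{OPT}^*+p$. The output therefore costs at most $\mathrm{OPT}^*+3+p=\mathrm{OPT}+3$. ∎

**Remark.** The recomputation in Step 1 is necessary. In [8], the nodes with $a_i+b_i=1$ are removed in a single pass, and the other nodes keep their original values $a_i,b_i$.

Consider $k$ disjoint triples $\{x,y,w\}$, each with $r_{xy}=s_{xw}=1$, and no other requirements. The $2k$ unit edges $(x,y)$ and $(x,w)$ form a feasible network. However, Lemma 7 of [8], as printed, gives the lower bound $3k$. The algorithm in Section 5 of [8] adds a cycle through the $k$ nodes $x$ to these edges, so its cost is $3k$, which exceeds $\mathrm{OPT}+3$ for $k\ge4$.

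Thus Theorem 14 of [8] fails for that algorithm as printed. Theorem 6 shows that the result itself, as announced in the abstract of [8], holds for every instance.
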